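# Limits of Opportunistic Learning for Contextual Bandits: The Price of an Unknown Horizon and an Unknown Variation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In opportunistic contextual bandits, the regret of each slot is multiplied by a variation factor that the learner observes before acting. Guo, Wang and Liu proved an $O((\log T)^2)$ problem-dependent bound for their algorithm AdaLinUCB. We determine how far such bounds can be lowered when contexts and variation factors are i.i.d. over time but may depend on each other. We first identify a benchmark $\mathsf C(T)=O(\log T)$ that no consistent policy can beat. A policy that knows the horizon and the law of the variation factor attains it with leading constant arbitrarily close to one. Neither piece of knowledge is dispensable, even asymptotically. Without the horizon, the best ratio to $\mathsf C(T)$ that can be guaranteed on all instances is exactly $e$. Without the law as well, it is $\Theta(\min\{\sqrt d,\log N\})$ for $N$ arms in dimension $d$, although the variation factor is observed in every slot. Both lower bounds need only two groups of users and a single optimal context.

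## 1 Introduction

A bandit algorithm pays for information by pulling suboptimal arms. When the payment is scaled by an observable factor $L_t$, it makes sense to collect information while $L_t$ is small. AdaLinUCB [Guo et al., 2019] does so by shrinking its confidence bonus as $L_t$ grows. Two scenarios suggest that the best use of cheap slots takes more planning.

**Motivating scenario 1: customer tiers.** A store shows different products to silver and diamond customers, and the value of a visit has a different distribution in each tier. Products share features, so a trial in one tier is informative about the other. An expensive trial today may also answer questions that will matter only much later. Whether it is worthwhile depends on how long the store will operate.

**Motivating scenario 2: thresholds learned online.** Guo et al. also test E-AdaLinUCB, which estimates its thresholds from past values of $L_t$. In their experiments it performs about as well as the version that is given the law of $L_t$. However, the first $t$ slots say little about opportunities of probability far below $1/t$. Those opportunities determine which questions can be answered cheaply later, and hence which trials are best now.

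**The price of foresight.** In standard linear contextual bandits with finitely many i.i.d. contexts, neither the horizon nor the context probabilities affect the optimal coefficient of $\log T$. We ask whether opportunistic learning has the same property.

**Contributions.** We define a benchmark $\mathsf C(T)$ by a convex program that schedules exploration against falling prices. We then find the infimum of the factors $\rho$ for which regret $\rho\,\mathsf C(T)+O(1)$ can be guaranteed on all instances.

| The policy is given | Optimal factor | Result |
|---|---|---|
| the variation law and the horizon | $1$ | Theorem 1 |
| the variation law only | $e$ | Theorem 2 |
| neither | $\Theta(\min\{\sqrt d,\log N\})$ | Theorem 3 |

The reward parameter is unknown in every row. In particular, no refinement of AdaLinUCB or E-AdaLinUCB that runs without the horizon is asymptotically optimal on all instances.

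## 2 Related Work

Wu et al. [2018] introduced opportunistic $K$-armed bandits, and Guo et al. [2019] extended the model to linear payoffs. Both papers prove upper bounds for load-dependent index rules. Degenne et al. [2018] study $K$-armed bandits with occasional free observations. Their lower bounds use information constraints at times before the horizon, as ours do. Hou et al. [2026] consider an initial period of free exploration.

Problem-dependent lower bounds go back to Lai and Robbins [1985] and Graves and Lai [1997]. Lattimore and Szepesvári [2017] attain the optimal constant for linear bandits by estimating the gaps, sampling an allocation, and falling back to a recovery phase if needed. Our algorithm follows that outline. For standard linear contextual bandits, the optimal constant is given by a static allocation program and is attainable [Hao et al., 2020; Tirinzoni et al., 2020]. These are the closest results to ours. Our benchmark reduces to their program when $L_t\equiv1$, and we show that attainability fails once $L_t$ depends on the context.

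We also borrow from competitive analysis. The constant $e$ and the shifted geometric schedule that attains it come from online bidding; see Chrobak et al. [2008]. Logarithmic ratios are known for online set cover [Alon et al., 2009], covering linear programs [Buchbinder and Naor, 2009] and covering semidefinite programs [Elad et al., 2016]. Those problems have fixed costs and adversarial requests. We show that such requests can be encoded in the lower tail of one i.i.d. variation law, and we give a covering algorithm that handles arbitrarily falling costs.

## 3 System Model

We write $[m]=\{1,\dots,m\}$ and $w\wedge a$ for the coordinatewise minimum, and use $\preceq$ for the positive semidefinite order. We set $0/0=0\cdot\infty=0$.

There are $N\ge2$ arms, partitioned into groups. Arm $i$ belongs to group $g(i)$ and has a known context $x_i\in\mathbb R^d$. Different arms may have the same context. In slot $t$, the learner observes a group $g_t$ and a variation factor $L_t\in[0,1]$. It pulls an arm $a_t$ of that group and observes the nominal reward $\langle x_{a_t},\theta\rangle+\eta_t$. The parameter $\theta\in\mathbb R^d$ is unknown, and the $\eta_t$ are independent standard Gaussians.

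The pairs $(g_t,L_t)$ are i.i.d. and independent of the noise. We call their law $\nu$ the **variation law**, and assume $\mathbb P\{g_t=g,L_t>0\}>0$ for each group $g$.

Let $\mu_i=\langle x_i,\theta\rangle$ and $\Delta_i=\max_{j:g(j)=g(i)}\mu_j-\mu_i$. Let $\Delta_{\min}$ be the smallest positive gap. The actual regret is
$$\tilde R(T)=\mathbb E\sum_{t\le T}L_t\Delta_{a_t}.$$

An **anytime** policy is not given the horizon. It is **consistent under $\nu$** if $\tilde R(t)=o(t^a)$ for every $\theta$ and $a>0$. A **horizon-aware** policy is a family $(\pi_H)$, and $\tilde R(T)$ then refers to $\pi_T$. It is consistent if the regret of $\pi_H$ at time $t$ is $o(t^a)$ uniformly over $H\ge t$. Policies may be randomized.

For sample sizes $w\in[0,\infty]^N$, the least-squares estimate of $\mu_i$ has variance
$$\sigma_i^2(w)=\inf\Big\{\sum_j\alpha_j^2/w_j:\ \sum_j\alpha_jx_j=x_i\Big\}.$$
By least-squares duality, for $v>0$,
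$$\sigma_i^2(w)\le v\iff\langle x_i,u\rangle^2\le v\sum_jw_j\langle x_j,u\rangle^2\quad\text{for all }u.\tag{1}$$
For finite $w$, this reads $x_ix_i^\top\preceq vV(w)$, where $V(w)=\sum_jw_jx_jx_j^\top$.

The smallest variation factor that group $g$ typically offers by time $e^s$ is
$$q_g(s)=\inf\{\ell:\ \mathbb P(L_t\le\ell\mid g_t=g)\ge e^{-s}\}.$$
A **plan** buys samples $w_s\in[0,\infty]^N$ at steps $s=1,2,\dots$ and holds $W_s=w_1+\dots+w_s$. The **benchmark** is
$$\mathsf C(T)=\inf\sum_{s\le\lceil\ln T\rceil}\sum_iq_{g(i)}(s)\,\Delta_i\,w_{s,i},\tag{2}$$
subject to
$$\sigma_i^2(W_s)\le\frac{\Delta_i^2}{2s}\qquad\text{whenever }s\le\lceil\ln T\rceil\text{ and }\Delta_i>0.$$
Sampling each arm directly shows that $\mathsf C(T)\le2\lceil\ln T\rceil\sum_{i:\Delta_i>0}1/\Delta_i$.

## 4 Planned Opportunistic Exploration

Fix $b\in(1,2]$ and put $s_k=b^k$, $T_k=\lceil e^{s_k}\rceil$ and $\bar n_k=\lceil s_k^2\rceil$. Phase $k\ge1$ consists of the slots in $(T_{k+2},T_{k+3}]$. Earlier slots are played arbitrarily.

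Each group has a threshold $l_g(k)$. If $\nu$ is known, then $l_g(k)=q_g(s_k)$. Otherwise, $l_g(k)$ is the smallest variation factor seen in group $g$ during the first $T_{k+1}$ slots, or $1$ if there is none.

Only exploratory pulls are recorded. Let $n$ be their count vector, and let $\hat\mu_i$ and $\hat\Delta_i$ be the minimum-norm least-squares estimates computed from them. The test for phase $k$ is
$$\sqrt{2s_{k+5}}\;\sigma_i(n)\le\hat\Delta_i+1/k\qquad\text{for all }i.\tag{3}$$

A **planner** decides what to explore, using a frozen gap vector $\bar\Delta$. In phase $k$, its price $c_{k,i}$ for arm $i$ is the smallest multiple of $4^{-k}$ strictly above $l_{g(i)}(k)\bar\Delta_i$. These prices are positive and nonincreasing in $k$. The planner must increase its holdings $W\in[0,\infty)^N$ so that $V(W)$ lies in
$$\mathcal K_k=\{V\succeq0:\ V\succeq2s_kx_ix_i^\top/\bar\Delta_i^2\text{ whenever }\bar\Delta_i>0\}.$$
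Appendix C.1 gives three planners, one for each state of knowledge.

Let $D(\Delta,\Delta')=\max_i|\ln(\Delta_i/\Delta_i')|$. A term is $0$ if both entries vanish and $\infty$ if exactly one does.

**Algorithm 1.** Start with $\tilde\Delta=0$ and an arbitrary leader in each group. In phase $k=1,2,\dots$:

1. If $k=1$ or $D(\tilde\Delta,\bar\Delta)>(1-1/k)\ln b$, set $\bar\Delta=\tilde\Delta$ and start a new planner with $W=0$.
2. Let the planner update $W$. The target of arm $i$ is $\bar n_k$ if $\bar\Delta_i=0$, and $\min\{\bar n_k,\lceil b^9W_i\rceil\}$ otherwise.
3. During the first half of the phase, if $L_t\le l_{g_t}(k)$ and an available arm is below its target, pull and record that arm.
4. If (3) fails at the midpoint, use the second half to raise every count to $\bar n_k$, regardless of $L_t$.
5. In every other slot, pull the leader of the current group.
6. At the end of the phase, make an empirically best arm the leader of each group. Set $\tilde\Delta_i=0$ if $\hat\Delta_i<1/k$. Otherwise, let $\tilde\Delta_i$ be $\hat\Delta_i$ rounded up to a multiple of $k^{-3}$.

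The rounding leaves countably many possible inputs to the planner, so its choices are measurable.

## 5 Performance Analysis

Every $O(1)$ term below may depend on the instance, the policy and $\epsilon$, but not on $T$. In the upper bounds, $b$ is taken sufficiently close to $1$, independently of the instance.

Our examples have two groups, $\|\theta\|_2=1$, contexts of norm at most one, and a variation factor with a density. They also satisfy the single optimal context condition of Guo et al.

### 5.1 Problem-Dependent Bounds

**Theorem 1.** *Let $\epsilon>0$. For every $\theta$ and $\nu$, the following hold.*

1. *Every policy that is consistent under $\nu$, whether anytime or horizon-aware, satisfies $\tilde R(T)\ge(1-\epsilon)\mathsf C(T)-O(1)$.*
2. *Given $\nu$ and $T$, Algorithm 1 is consistent and satisfies $\tilde R(T)\le(1+\epsilon)\mathsf C(T)+O(1)$.*

*Proof Sketch:* Consistency forces the expected counts at time $e^s$ to satisfy nearly the constraint at step $s$ of (2). Slots cheaper than $q_g(s)$ are too rare to help much earlier. Conversely, Algorithm 1 carries out a given plan with little overhead. Full proofs are in Appendices B and C.

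**Remark 1.** Let $c^\star$ be the optimal coefficient of $\ln T$ without a variation factor [Hao et al., 2020]. If all groups have the same quantiles $q$, summation by parts gives $\mathsf C(T)=c^\star\sum_{s\le\lceil\ln T\rceil}q(s)$. Scaling up one fixed allocation is then an optimal plan for every horizon and every such law. The conflicts exhibited below therefore need at least two groups.

For a binary-valued factor with low value $\epsilon_0$, independent of the group, the benchmark is $\epsilon_0c^\star\ln T+O(1)$. The high-probability bound for AdaLinUCB has order $\epsilon_0(\log T)^2+\log T$.

### 5.2 Regret under an Unknown Horizon

**Theorem 2.**

1. *Let $\epsilon>0$. Given $\nu$ but not $T$, Algorithm 1 satisfies $\tilde R(T)\le(e+\epsilon)\mathsf C(T)+O(1)$ for every $\theta$.*
2. *For every $\rho<e$, there is a two-group instance with $\mathsf C(T)\to\infty$ on which every anytime policy consistent under $\nu$ satisfies*
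$$\limsup_{T\to\infty}\tilde R(T)/\mathsf C(T)\ge\rho.$$
*This includes policies that know $\nu$.*

*Proof Sketch:* For the upper bound, we combine optimal plans whose costs grow geometrically. For the lower bound, we construct experiments in which a higher cost buys information that remains sufficient for longer. Choosing among them without the horizon is an online bidding problem. See Appendices C and D.2.

### 5.3 Regret under an Unknown Variation Law

Let $\Gamma=\min\{\sqrt d,\ln(N+1)\}$.

**Theorem 3.**

1. *Given neither $\nu$ nor $T$, Algorithm 1 satisfies $\tilde R(T)\le29\,\Gamma\,\mathsf C(T)+O(1)$ for every $\theta$ and $\nu$.*
2. *Let $h\ge2$ be a power of two. There are two groups of arms with $d=h^2+1$ and $N\le h^32^h$, a parameter $\theta$, and a constant $c>0$ with the following property. For every anytime policy there is a law $\nu$ such that*
$$\mathsf C(T)\le(c+o(1))\ln\ln T$$
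*and, if the policy is consistent under $\nu$,*
$$\tilde R(T)\ge\frac h{23}\,c\ln\ln T\qquad\text{for all large }T.$$

*Proof Sketch:* Each silver experiment measures one set of coordinates especially well. The lower tail of the diamond law determines which coordinates will become cheap before they are needed. A policy that knows $\nu$ covers the remaining coordinates with one experiment per round. Without $\nu$, it discovers them one at a time and pays for $\Omega(h)$ experiments. See Appendices C and D.3.

**Remark 2.** Given upper limits $d\ge5$ and $N\ge32$ on the dimension and the number of arms, the largest admissible $h$ is of order $\min\{\sqrt d,\ln N\}$. The two parts therefore match up to an absolute constant. By Theorem 2, the loss also holds against an anytime policy that knows $\nu$, and it holds at every large horizon.

### 5.4 Discussions on the Scope

These results are asymptotic, and the additive constants can be very large. The hard laws have thin and irregular lower tails, so the theorems do not conflict with the reported experiments on E-AdaLinUCB. They show that those experiments cannot be turned into a guarantee for all laws. Algorithm 1 serves to prove tightness, and we make no claim about its practical efficiency.

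## 6 Conclusions

Program (2) describes the best problem-dependent regret in opportunistic linear contextual bandits with finitely many arms. When the variation factor depends on the context, attaining it requires advance knowledge. In the worst case, an unknown horizon costs a factor $e$, and an unknown variation law raises the factor to order $\min\{\sqrt d,\log N\}$. The sharp constant in the latter bound remains open.

## A Preparatory Results

We assume that some gap is positive, since otherwise all regrets vanish. We often use the following consequence of summation by parts: at nonnegative, nonincreasing prices, smaller holdings at every step give a smaller total cost.

The first lemma is related to the uniform boundedness of weighted least-squares coefficients [Stewart, 1989].

**Lemma 1.** *Let $b>1$ and let $P\subseteq\mathbb R^N$ be an affine subspace. There is a finite $F\subseteq P$ such that each $y\in P$ has some $y'\in F$ with $|y'_j|\le b|y_j|$ for all $j$. Consequently, for a constant $A$ depending only on $b$ and the contexts,*
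$$\sigma_i^2(w\wedge a)\le b^2\sigma_i^2(w)+A/a\qquad\text{for all }i,\ w\text{ and }a>0.\tag{4}$$

*Proof.* Take a closed orthant $O$ containing $y$. The polyhedron $P\cap O$ contains no line. Hence $y=\sum_{l\le p}\lambda_lv_l+z$, where $v_1,\dots,v_p$ are its vertices, $\lambda$ is a probability vector, and $z\in O$. The summands have the same signs, so $\sum_l\lambda_l|v_{l,j}|\le|y_j|$.

Round each $\lambda_l$ down to a multiple of $(1-1/b)/p$ and renormalize. The result $\lambda'$ lies in a finite set and satisfies $\lambda'\le b\lambda$. Take $y'=\sum_l\lambda'_lv_l$.

For (4), apply this to $P=\{\alpha:\sum_j\alpha_jx_j=x_i\}$ and use $1/(w_j\wedge a)\le1/w_j+1/a$. ∎

Let $n_j(t)$ be the expected number of pulls of arm $j$ through slot $t$. The next lemma is the usual change of measure.

**Lemma 2.** *Let $u$ be orthogonal to the contexts of all optimal arms, and suppose $\langle x_i,u\rangle>\Delta_i$ for some $i$. Every consistent policy satisfies*
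$$\sum_jn_j(t)\langle x_j,u\rangle^2\ge(2-o(1))\ln t.$$
*For a horizon-aware policy, this holds uniformly over $H\ge t$.*

*Proof.* Choose $\ell>0$ with $p=\mathbb P\{g_t=g(i),L_t\ge\ell\}>0$, and call such slots marked. Let $E$ be the event that $\theta$-suboptimal arms are pulled in at least $pt/4$ marked slots through time $t$. Consistency and Markov's inequality give $\mathbb P_\theta(E)\le t^{-1+o(1)}$.

Under $\theta+u$, each $\theta$-optimal arm of this group has gap at least $\langle x_i,u\rangle-\Delta_i>0$. Except with exponentially small probability, there are at least $pt/2$ marked slots. So $\mathbb P_{\theta+u}(E^c)\le t^{-1+o(1)}$ as well.

The divergence between the two laws of the history is $\mathrm{KL}=\frac12\sum_jn_j(t)\langle x_j,u\rangle^2$. The Bretagnolle–Huber inequality $\mathbb P_\theta(E)+\mathbb P_{\theta+u}(E^c)\ge\frac12e^{-\mathrm{KL}}$ [Lattimore and Szepesvári, 2020, Theorem 14.2] gives the claim. ∎

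## B Proof for the Lower Bound in Theorem 1

Fix $b>1$ and a suboptimal arm $i$. Let $P$ consist of the vectors $(\langle x_j,u\rangle)_j$ for which $u$ is orthogonal to all optimal contexts and $\langle x_i,u\rangle=b\Delta_i$. Apply Lemma 2 to the finitely many points supplied by Lemma 1. For all large $t$, we obtain
$$\sum_jn_j(t)y_j^2\ge2b^{-3}\ln t\qquad\text{for all }y\in P.$$
Let $n^\infty(t)$ be $n(t)$ with the entries of optimal arms replaced by $\infty$. By (1),
$$\sigma_i^2(n^\infty(t))\le b^5\Delta_i^2/(2\ln t).$$
If $P$ is empty, the left side is zero.

Put $t_0=0$ and $t_s=\lfloor e^{s/b}\rfloor$. Consider the plan $w_s=b^7(n(t_s)-n(t_{s-1}))$, with infinitely many free samples of optimal arms added at step 1. For large $s$ we have $\ln t_s\ge s/b^2$, so the constraint at step $s$ holds. One more purchase of cost $O(1)$ at step 1 satisfies the earlier constraints.

The expected number of slots in $(t_{s-1},t_s]$ with $L_t<q_{g_t}(s)$ is at most $e^{s/b-s}$, which is summable. Also, $t_{\lceil\ln T\rceil}\le T$ for large $T$. Hence $\mathsf C(T)\le b^7\tilde R(T)+O(1)$. Choose $b$ with $b^{-7}\ge1-\epsilon$. ∎

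## C Proof for the Upper Bounds

### C.1 Three planners

Consider one planner from the phase in which it starts. Let $\mathrm{opt}_K$ be the least cost of meeting all its requirements through phase $K$, at its prices.

**Lemma 3.** *A planner can keep its cost through phase $K$ within:*

1. *$\mathrm{opt}_K$, if $K$ and all prices are known;*
2. *$e^{1+1/J}\mathrm{opt}_K$ for all $K$ simultaneously, for any fixed integer $J\ge1$, if all prices are known;*
3. *$28\Gamma(\mathrm{opt}_K+1)$ for all $K$ simultaneously, if prices are revealed phase by phase.*

*Proof of parts 1 and 2.* Prices are positive and the requirements are closed, so optimal plans exist. This gives part 1; after phase $K$, any feasible purchases will do.

For part 2, assume the requirements are not vacuous, so that $\mathrm{opt}_K>0$. Given $u\in[0,1)$, divide the phases into blocks
$$I_j=\{K:e^{j+u-1}<\mathrm{opt}_K\le e^{j+u}\},\qquad j\in\mathbb Z.$$
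Each nonempty block has a plan of cost at most $e^{j+u}$ that is feasible through that block. For an infinite block, take a coordinatewise subsequential limit of optimal finite plans. Postpone the plan's earlier purchases to the first phase of the block, which does not increase their cost.

The sum of these plans is always feasible. Through $K\in I_j$, it costs at most $e^{j+u}e/(e-1)$. Now average over $u\in\{0,1/J,\dots,(J-1)/J\}$. Feasibility is preserved by convexity. The numbers $j+u-\ln\mathrm{opt}_K$ form a grid of spacing $1/J$ in $[0,1)$, so the average of $e^{j+u}$ is at most $e^{1/J}(e-1)\mathrm{opt}_K$. ∎

Part 3 uses a potential for each price vector.

**Lemma 4.** *Let $c\in(0,\infty)^N$ and $\mathcal W=\{w\ge0:\langle c,w\rangle\le1\}$. There are $u^0\ge0$ and a continuous function $\phi(u,w)\ge0$, defined for $u\ge u^0$ and $w\in\mathcal W$, that is linear in $w$ and convex and nonincreasing in $u$, such that:*

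1. *$\langle c,u^0\rangle\le\Gamma$, and $\phi(u^0,w)\le\Gamma$ for all $w\in\mathcal W$;*
2. *if $V(w)\not\preceq V(u)$, then some $v\in\mathcal W$ satisfies $\phi(u,w)-\phi(u+\eta v,w)\ge\eta/6$ for all $\eta\in(0,1/N]$.*

*Proof.* Suppose $\Gamma=\sqrt d$, and work in the span of the contexts. The Kiefer–Wolfowitz theorem [1960], applied to the vectors $x_i/\sqrt{c_i}$, gives $w^0\in\mathcal W$ with $V(w^0)$ invertible and $x_i^\top V(w^0)^{-1}x_i\le dc_i$ for all $i$. Set
$$u^0=\sqrt d\,w^0,\qquad\phi(u,w)=\operatorname{tr}\big(V(u)^{-1}V(w)\big).$$
Property 1 follows. For property 2, take $v=w$. The decrease is $\sum_l\eta\lambda_l^2/(1+\eta\lambda_l)$, summed over the eigenvalues of $V(u)^{-1}V(w)$. One eigenvalue exceeds $1$, so this is at least $\eta/2$.

Suppose instead $\Gamma=\ln(N+1)$. Set
$$u_i^0=\frac1{Nc_i},\qquad\phi(u,w)=\sum_ic_iw_i\ln\Big(1+\frac1{c_iu_i}\Big).$$
Property 1 is immediate. For property 2, some $i$ has $w_i>u_i$, and then $y=c_iu_i\in[1/N,1]$. Let $v$ put mass $1/c_i$ on arm $i$. The decrease is at least $y\eta/((y+\eta)(1+y+\eta))\ge\eta/6$. ∎

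*Proof of Lemma 3, part 3.* The planner divides its holdings into accounts. Each account keeps the potential defined by the prices at which it was opened.

An account $a$ opened in phase $k$ has size $\delta_a=2^{-k}$. It takes $\mathcal W_a$, $\phi_a$ and an initial vector $u_a=u^0$ from Lemma 4 with $c=c_k$. The total holdings are $W=\sum_a\delta_au_a$. For a tuple $z$ with $z_a\in\mathcal W_a$, define
$$\Phi(u,z)=\sum_a\delta_a\phi_a(u_a,z_a).$$

A *move* in phase $k$ uses the compact convex sets
$$\mathcal Z=\Big\{z:\ z_a\in\mathcal W_a,\ V\Big(\sum_a\delta_az_a\Big)\in\mathcal K_k\Big\},\qquad\mathcal V=\Big\{v\ge0:\ \sum_a\delta_a\langle c_k,v_a\rangle\le\frac{2^{-k}}N\Big\}.$$
If $\mathcal Z$ is empty, the move does nothing. Otherwise it replaces $u$ by $u+v$, where $v\in\mathcal V$ maximizes
$$\min_{z\in\mathcal Z}\big[\Phi(u,z)-\Phi(u+v,z)\big].$$
As long as $V(W)\notin\mathcal K_k$, the planner opens an account and then makes $\lceil12\Gamma N\rceil$ moves. Since $\Gamma\ge1$, an account $a$ and these moves cost at most $14\Gamma\delta_a$.

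*Progress of a move.* Suppose $V(W)\notin\mathcal K_k$ and fix $z\in\mathcal Z$. The set $\mathcal K_k$ is upward closed, so some account has $V(z_a)\not\preceq V(u_a)$. Apply property 2 to it with $\eta=2^{-k}/(N\delta_a)\le1/N$. Prices have not risen since it was opened, so this increment lies in $\mathcal V$. It lowers $\Phi(\cdot,z)$ by at least $2^{-k}/(6N)$.

The decrease is continuous, concave in $v$ and linear in $z$. By the minimax theorem [Sion, 1958], the chosen move achieves this decrease for all $z\in\mathcal Z$ at once.

*Comparison with an optimal plan.* Put the purchases of an optimal plan through phase $K$ into a queue, each at the start of its phase. When account $a$ opens, examine the value of the queue at current prices.

- If it exceeds $\delta_a$, remove a portion of value exactly $\delta_a$ and call $a$ *full*.
- Otherwise, remove everything.

In both cases, write the removed vector as $\delta_az_a^*$. Then $z_a^*\in\mathcal W_a$. Prices never rise, so the full accounts have total size at most $\mathrm{opt}_K$.

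Call an account *final* if the requirement holds after its moves. There is at most one per phase, so the final accounts have total size at most $1$.

If $a$ is neither full nor final, then during its moves the queue is empty, $z^*\in\mathcal Z$, and the requirement is unmet. These moves lower $\Phi(u,z^*)$ by at least $2\Gamma\delta_a$. Opening any account $a$ raises it by at most $\Gamma\delta_a$, and no move raises it. Since $\Phi\ge0$, the total size $Y$ of any initial list of accounts opened through phase $K$ satisfies
$$2\Gamma(Y-\mathrm{opt}_K-1)\le\Gamma Y.$$
Thus $Y\le2(\mathrm{opt}_K+1)$. This proves termination in every phase and the cost bound. ∎

### C.2 Regret in exploitation slots

We may draw the recorded rewards of each arm in advance as an i.i.d. sequence. For a fixed count vector $n$ with $\sigma_i(n)<\infty$, the error $\hat\mu_i-\mu_i$ is centered Gaussian with variance $\sigma_i^2(n)$. A union bound gives
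$$\mathbb P\big\{\exists i,\ \exists n\in\{0,\dots,\bar n_k\}^N:\ |\hat\mu_i-\mu_i|>z\sigma_i(n)\big\}\le2N(\bar n_k+1)^Ne^{-z^2/2}.\tag{5}$$
The counts in phase $k$ always lie in this range.

Let $E_k$ be the event that the second half of phase $k$ has at least $N\bar n_k$ slots of every group. It fails with probability $e^{-\Omega(T_{k+3})}$. For large $k$, on $E_k$, test (3) holds at the end of the phase. Indeed, either it held at the midpoint and nothing more was recorded, or all counts equal $\bar n_k$ and $\sqrt{2s_{k+5}/\bar n_k}\le1/k$.

Take $z=\sqrt{2s_{k+5}}$ in (5). Outside that event, test (3) implies that the new leader $o$ and any arm $i$ in its group satisfy
$$\mu_i\le\hat\mu_i+\hat\Delta_i+1/k=\hat\mu_o+1/k\le\mu_o+2/k.$$
So the leaders are optimal once $2/k<\Delta_{\min}$. They are used for at most $T_{k+4}$ slots, and
$$\sum_kT_{k+4}\Big(\mathbb P(E_k^c)+2N(\bar n_k+1)^Ne^{-s_{k+5}}\Big)<\infty.$$
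Exploitation therefore costs $O(1)$ in total.

Through phase $k$ there are at most $N\bar n_k$ exploratory pulls. Hence the regret at time $t$ is $O(\log^2t)$ uniformly over planners, which proves consistency.

### C.3 Regret in exploration slots

Call phase $k$ *good* if all of the following hold.

- The event $E_k$ occurs.
- The event in (5) with $z=k^{-3}\sqrt{2s_{k+5}}$ does not occur.
- For every $g$, we have $q_g(s_{k+2})\le l_g(k)\le q_g(s_k)$.
- For every $g$, the first half has at least $N\bar n_k$ slots of group $g$ with $L_t\le q_g(s_{k+2})$.

Let $p_g=\mathbb P\{g_t=g\}$. An empirical threshold is too low with probability at most $T_{k+1}e^{-s_{k+2}}$. It is too high with probability at most $\exp(-p_gT_{k+1}e^{-s_k})$. The binomial count in the last condition has mean $\Omega(e^{(b-1)s_{k+2}})$.

Together with (5), these estimates show that phase $k$ is bad with probability at most $e^{-\sqrt{s_k}}$ for large $k$. Let $\kappa$ be the maximum of the last bad phase and a sufficiently large constant. Then $\mathbb Es_\kappa^2<\infty$, so exploration before phase $k_1=\kappa+2$ has expected cost $O(1)$. Note that $\kappa$ does not depend on the planner.

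**The frozen gaps settle.** At the end of a phase $k>\kappa$, test (3) holds, and therefore
$$\max_i|\hat\Delta_i-\Delta_i|\le2k^{-3}\big(\max_i\hat\Delta_i+1\big).$$
This forces $\max_i\hat\Delta_i=O(1)$, so the error is $O(k^{-3})$. Thus, at the start of each phase $k\ge k_1$, we have $D(\tilde\Delta,\Delta)\le Ck^{-3}$ for a deterministic $C$.

After step 1 of phase $k_1$,
$$D(\bar\Delta,\Delta)\le(1-1/k_1)\ln b+Ck_1^{-3}\le\ln b.$$
For $k>k_1$, the distance tested in step 1 is at most
$$(1-1/k_1)\ln b+2Ck_1^{-3}\le(1-1/k)\ln b.$$
So a single planner runs from phase $k_1$ on. Its frozen gaps have the correct zeros and are within a factor $b$ of the true gaps.

**Step 4 is no longer used.** In each phase $k\ge k_1$, all targets are reached by the midpoint. For a suboptimal arm, (4) gives
$$2s_{k+5}\sigma_i^2(n)\le2b^5s_k\Big(b^{-7}\frac{\bar\Delta_i^2}{2s_k}+\frac A{\bar n_k}\Big)\le\Delta_i^2+O(1/s_k).$$
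For an optimal arm, the same conclusion follows from $n_i=\bar n_k$. The left side of (3) is therefore at most $\Delta_i+1/(2k)$. Goodness then gives $|\hat\Delta_i-\Delta_i|=O(k^{-3})\le1/(2k)$, and the test passes.

**Cost of the pulls.** In phases $k_1$ through $k$, a suboptimal arm is explored at most $b^9W_i+1$ times, where $W$ denotes the holdings in phase $k$. A pull in phase $k$ costs at most $l_{g(i)}(k)\Delta_i\le b\,c_{k,i}$. By summation by parts, the regret of these pulls is at most $b^{10}$ times the planner's cost, plus $O(1)$.

### C.4 Combining the results

Let slot $T$ lie in phase $K\ge k_1$, so that $s_K\le\ln T$. Take a feasible plan $W^*$ for (2) of cost at most $\mathsf C(T)+1$. We use it to bound $\mathrm{opt}_K$ for the last planner.

Any requirements before phase $k_1$ can be met by direct sampling at cost $O(s_\kappa)$. In phases $k\ge k_1$, hold in addition
$$W'_k=b^6\big(W^*_{\lfloor s_k\rfloor}\wedge A's_k\big),\qquad A'=\frac{2A}{(b^4-b^3)\Delta_{\min}^2}.$$
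Since $\lfloor s_k\rfloor\ge s_k/b$, inequality (4) gives, for suboptimal $i$,
$$\sigma_i^2(W_k')\le b^{-2}\Delta_i^2/(2s_k)\le\bar\Delta_i^2/(2s_k).$$
So these holdings are feasible.

In these phases, $c_{k,i}\le b\,q_{g(i)}(s_k)\Delta_i+4^{-k}$. A purchase made by $W^*$ at step $s$ enters only when $s_k\ge s$. The first term of the price therefore contributes at most $b^7(\mathsf C(T)+1)$. The second contributes $O(\sum_k4^{-k}s_k)=O(1)$. Hence
$$\mathrm{opt}_K\le b^7\mathsf C(T)+O(s_\kappa).$$

Taking expectations, a planner of cost at most $\rho(\mathrm{opt}_K+1)$ gives
$$\tilde R(T)\le b^{17}\rho\,\mathsf C(T)+O(1).$$
If $\nu$ is known, all future prices are known once $\bar\Delta$ is frozen. The three parts of Lemma 3 now give the upper bounds in Theorems 1, 2 and 3. ∎

## D Proof for the Lower Bounds in Theorems 2 and 3

### D.1 Encoding requests in a variation law

The construction takes the following data:

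- a power of two $m$, and a family $\mathcal S$ of subsets of $[m]$ with costs $\beta_S\ge1$;
- an integer $\lambda\ge2$, and a growth factor $B\in\{1,\lambda\}$;
- a request set $Q_r\subseteq[m]$ for each round $r\ge1$.

Put $G=\lambda^{2m}$ and $\Lambda=G^{m+1}$.

**Arms.** Work in $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$, and let $\theta=e_0$. Both groups contain an arm with context $e_0$, which is optimal. The other diamond arms are
$$v_j=(1-G^{-j})e_0+G^{-j}e_j,\qquad j\in[m],$$
with gaps $G^{-j}$.

Let $(H_{lj})$ be an $m\times m$ Hadamard matrix. For $S\in\mathcal S$ and $l\in[m]$, the silver group contains the arm of *type $S$*
$$x_{S,l}=\sum_{j=1}^mH_{lj}\sqrt{\omega_{S,j}}\,e_j,\qquad\omega_{S,j}=\lambda^{\,j-m-2+\mathbb 1\{j\in S\}}/\beta_S.$$
It has gap $1$ and norm at most $1$. Every pull of type $S$ adds $\omega_{S,j}$ to the diagonal entry $V_{jj}$. Spreading pulls evenly over $l$ gives a diagonal design.

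**Variation law.** A *stage* is a pair $a=(r,j)$ with $r\ge1$ and $j\in[m]$. Number the stages $1,2,\dots$ in lexicographic order. Put $\zeta_0=0$ and
$$\zeta_a=\Lambda^r\lambda^j,\qquad f_a=j-\mathbb 1\{j\in Q_r\},$$
$$p_{\rm sil}(a)=\frac{B^r}{2\Lambda^r\lambda^{m+1}},\qquad p_{\rm dia}(a)=\frac{B^r}{2\Lambda^rG^{f_a+1}}.$$
Both price sequences are nonincreasing, summable and at most $1/2$.

In each slot, draw three independent variables:

- a uniformly random group $g_t$;
- a uniform $U_t\in[1,1+1/\lambda]$;
- an index $I_t$ with $\mathbb P\{I_t=a\}=e^{-\zeta_{a-1}}$ for $a\ge2$, and the remaining mass on $a=1$.

Set $L_t=U_t\,p_{g_t}(I_t)$. Then
$$\mathbb P\{I_t>a\}\le2e^{-\zeta_a},\qquad q_g(s)\le(1+1/\lambda)p_g(a)\quad\text{for }s>\zeta_{a-1}.\tag{6}$$

In program (2), we associate the steps $s\in(\zeta_{a-1},\zeta_a]$ with stage $a$.

**Lemma 5.** *If $S\supseteq Q_r\cap[j]$, then the constraints of stages $(r,1),\dots,(r,j)$ can be met by purchases in those stages of total cost at most $(1+1/\lambda)^2\beta_SB^r$.*

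*Proof.* Take infinitely many free samples of $e_0$. At the start of the round, buy $2\beta_S\Lambda^r\lambda^{m+1}$ samples of type $S$, spread evenly. At price $p_{\rm sil}$, they cost $\beta_SB^r$ and give
$$V_{ii}=2\Lambda^r\lambda^{\,i-1+\mathbb 1\{i\in S\}}.$$
As soon as $f_a\ge i$, also buy $2\Lambda^r\lambda^mG^{2i}$ samples of $v_i$. This adds $2\Lambda^r\lambda^m$ to $V_{ii}$, and costs at most $B^r\lambda^m/G$ at price $p_{\rm dia}$. These purchases cost at most $mB^r\lambda^{-m}\le B^r/\lambda$ in total.

Consider a stage $a=(r,j')$ with $j'\le j$. The silver purchase gives $V_{ii}\ge2\zeta_a$ if $i>j'$ or $i=j'\in Q_r$. Every other $i$ satisfies $i\le f_a$ and is covered by a diamond purchase. Thus the design on $e_0^\perp$ dominates $2\zeta_aI$.

Each suboptimal context has a projection on $e_0^\perp$ of norm at most its gap. So (1) gives feasibility, and (6) gives the cost bound. ∎

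Now fix a policy and $\tau\in\{1/2,1\}$. Put $t_0=0$ and $t_a=\lfloor e^{\tau\zeta_a}\rfloor$. Define the *charge* of stage $a$ by
$$Z_a=\sum_ip_{g(i)}(a)\,\Delta_i\,\big(n_i(t_a)-n_i(t_{a-1})\big).$$
For a stage $a$ of round $r$, write the part of $Z_a$ due to type $S$ as $\beta_SB^ry_{a,S}$.

**Lemma 6.** *We have*
$$\tilde R(t_a)\ge\sum_{a'\le a}Z_{a'}-O(1).\tag{7}$$
*If the policy is consistent under $\nu$, then for $j\in Q_r$, as $r\to\infty$,*
$$\sum_{j'\le j}\sum_{S\ni j}y_{(r,j'),S}+\frac1{\lambda B^r}\sum_{(r',j')\le(r,j)}2^{r'-r}Z_{(r',j')}\ge\tau-o(1).\tag{8}$$

*Proof.* A slot in $(t_{a-1},t_a]$ is overcharged only if $I_t>a$. By (6), the expected number of such slots is at most $2$. The prices are summable, which proves (7).

For (8), apply Lemma 2 to the arm $v_j$ and $u=(1+\delta)e_j$, and let $\delta\downarrow0$. The expected design at time $t_{(r,j)}$ satisfies
$$V_{jj}/(2\Lambda^r\lambda^j)\ge\tau-o(1).$$
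We bound what one unit of charge adds to the left side.

- A silver arm of type $S$ in round $r$ adds $1/(\beta_SB^r)$ if $j\in S$, and at most $1/(\lambda B^r)$ otherwise.
- In a round $r'<r$, the silver price is larger by $(\Lambda/B)^{r-r'}\ge\lambda2^{r-r'}$. A silver arm therefore adds at most $2^{r'-r}/(\lambda B^r)$.
- Among diamond arms, only $v_j$ contributes. At every stage $(r',j')\le(r,j)$, the diamond price is at least $2^{r-r'}B^r/(2\Lambda^rG^j)$. For $r'=r$, this holds because $j\in Q_r$ gives $f_{(r,j')}\le j-1$. For $r'<r$, it follows from $\Lambda=G^{m+1}$ and $G/B\ge2$. Hence $v_j$ adds at most $2^{r'-r}/(\lambda^jB^r)$.

Summing these contributions proves (8). ∎

### D.2 Unknown horizon

Fix $\rho<e$. Choose a power of two $h$ so large that, with $\delta=h^{-1/2}$,
$$e^{1-\delta}(1-e^{-\delta h})(1-1/h)>\rho.\tag{9}$$
Let $m=h^2$, and let $\mathcal S$ consist of the sets $[i]$, $i\in[m]$, with costs $\beta_i=e^{\delta i}$. Take $Q_r=[m]$ for every $r$, $B=\lambda$ and $\tau=1$. By Lemma 5,
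$$\mathsf C(t_{(r,j)})\le\bar C_{r,j}:=(1+1/\lambda)^2(\beta_j+2\beta_m/\lambda)\lambda^r.$$

We claim that, for sufficiently large $\lambda$, every consistent anytime policy has $\tilde R(t_{(r,j)})>\rho\bar C_{r,j}$ at infinitely many stages.

Suppose this fails for arbitrarily large $\lambda$. For the offending policies, (7) shows that the variables $y_{(r,j),[i]}$ are bounded for large $r$, and that the second term of (8) is $O(1/\lambda)$. Pass to subsequential limits, first as $r\to\infty$ and then as $\lambda\to\infty$. We obtain $y_{j,i}\ge0$ such that, for every $j\in[m]$,
$$\sum_{j'\le j}\sum_{i\ge j}y_{j',i}\ge1,\qquad\sum_{j'\le j}\sum_ie^{\delta(i-j)}y_{j',i}\le\rho.$$

This is the linear program of online bidding, and we verify that it is infeasible. Summing the first inequalities over $j\le m-h$ gives
$$\sum_{j'\le m-h}\ \sum_{i\ge j'}(i-j'+1)\,y_{j',i}\ge m-h.$$
Sum the second inequalities over all $j\in[m]$. For $j'\le m-h$ and $i\ge j'$, the coefficient of $y_{j',i}$ is at least
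$$e^{\delta(i-j')}\,\frac{1-e^{-\delta h}}{1-e^{-\delta}}\ge e^{1-\delta}(1-e^{-\delta h})(i-j'+1),$$
where we used $e^x\ge ex$ and $1-e^{-\delta}\le\delta$. Therefore
$$\rho m\ge e^{1-\delta}(1-e^{-\delta h})(m-h),$$
which contradicts (9).

The claim gives $\limsup\tilde R(T)/\mathsf C(T)\ge\rho$. We may assume $\rho>0$, so it also shows that every consistent anytime policy has unbounded regret. Part 1 of Theorem 2 then implies $\mathsf C(T)\to\infty$. ∎

### D.3 Unknown variation law

Let $m=h^2$, $\lambda=h$, $B=1$, $\tau=1/2$, and give all sets cost $1$.

Divide $[m]$ into $h$ consecutive layers of size $h$. Identify each layer with the binary words of length $\ell=\log_2h$. For $\xi\in\{0,1\}^{h+\ell-1}$, let $S_\xi$ contain the word $(\xi_l,\dots,\xi_{l+\ell-1})$ from layer $l$, for each $l\in[h]$. Thus the sets are walks in a de Bruijn graph. With $\mathcal S=\{S_\xi\}$,
$$d=h^2+1,\qquad N=h^32^{h-1}+h^2+2\le h^32^h.$$

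**Future requests are hard to predict.** If $Q$ is uniform on $\mathcal S$, then for every $S\in\mathcal S$ and $j\in[m]$,
$$\mathbb E\big[\,|S\cap Q\cap\{j,\dots,m\}|\ \big|\ Q\cap[j]\,\big]\le3.\tag{10}$$
To see this, let $j$ lie in layer $l$. Condition on $\xi_1,\dots,\xi_{l+\ell-1}$, which determine $Q\cap[j]$. Layer $l$ contributes at most $1$. The word in layer $l+i$ has $\min\{i,\ell\}$ fresh bits, so it agrees with that of $S$ with probability at most $2^{-i}+1/h$. These probabilities sum to at most $2$.

**Choosing the law.** For $a=(r,j)$, let $y^\circ_{a,S}$ be the value of $y_{a,S}$ when every index $I_t$ is replaced by $\min\{I_t,a\}$. The policy is not given the law, so $y^\circ_{a,S}$ depends only on $Q_1,\dots,Q_{r-1}$ and $Q_r\cap[j]$.

The original and modified runs can be coupled to agree through slot $t_a$, except with probability at most $2t_ae^{-\zeta_a}$. Their expected counts of each type differ by at most $2t_a^2e^{-\zeta_a}\le2$. Hence $|y_{a,S}-y^\circ_{a,S}|\le2p_{\rm sil}(a)$, which is summable over $a$ and $S$.

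Choose $Q_1,Q_2,\dots\in\mathcal S$ in turn. Given the earlier choices, (10) shows that
$$\sum_{j,S}y^\circ_{(r,j),S}\big(|S\cap Q_r\cap\{j,\dots,m\}|-3\big)$$
has nonpositive mean when $Q_r$ is uniform. Fix a $Q_r$ for which it is nonpositive. The resulting sequence defines a single law $\nu$.

**Regret under this law.** Suppose the policy is consistent under $\nu$. Sum (8) over the $h$ elements of $Q_r$ and over the rounds $r\le r_1$. Write $Z$ for the total charge of these rounds.

By the choice of the $Q_r$, the first terms sum to at most $3Z+O(1)$. Since $\lambda=h$, the second terms sum to at most $2Z$. So $5Z\ge(1/2-o(1))hr_1$, and (7) gives
$$\tilde R(t_{(r_1,m)})\ge(1-o(1))\,hr_1/10.$$

Finally, let $t_{(r_1,m)}\le T<t_{(r_1+1,m)}$, so that $r_1=(1+o(1))\ln\ln T/\ln\Lambda$. Lemma 5 with $S=Q_r$ gives $\mathsf C(T)\le\frac94(r_1+1)$. Both claims follow with $c=9/(4\ln\Lambda)$, because $\frac1{10}\cdot\frac49>\frac1{23}$. ∎
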